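# Distribution-Free PAC Learning Using Nadaraya-Watson Estimators: The Sample Size of Every Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample size needed for distribution-free PAC learning by the Nadaraya-Watson estimator is determined for every bounded class of regressions, up to logarithmic factors in size and accuracy. The kernel may be any real function of two points that is fixed before the data are seen. This covers all orthonormal systems, higher order kernels and delta estimators. The answer is $N(\epsilon)/\epsilon^2$, where $N$ is the packing number of the *domain* in the metric induced by the class, and a regressogram attains it. Thus a class is learnable by some kernel if and only if it is totally bounded in sup norm, and no kernel can exploit a small combinatorial dimension or smoothness beyond a Lipschitz condition. If the orthonormal system may instead depend on the inputs, the estimator becomes optimal among all linear smoothers. It then learns every Euclidean class with exponent $V$ from $O(\epsilon^{-2V-2})$ examples, and this order is sharp for every integer $V$.

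## 1 Introduction

PAC learning supplies sample sizes that hold for every distribution of the inputs, but usually requires the minimization of an empirical error. Classical smoothers are much easier to compute. Qiao, Rao and Protopopescu [22] proposed to combine the two advantages by learning Euclidean classes with the Nadaraya-Watson estimator based on an orthonormal system. They assumed smooth regressions and smooth marginal densities bounded away from zero. They asked for lower bounds, for a comparison with other learning methods, and for a treatment of kernel estimators, regressograms and delta estimators. We answer these questions in the distribution-free model, where nothing is assumed about the marginal.

Let $\mathcal G$ be a nonempty class of functions from a set $\mathcal X$ to $[-1,1]$. A distribution of $(X,Y)$ is *admissible* if $Y=g(X)+\xi$ with $g\in\mathcal G$, $E(\xi|X)=0$ and $|\xi|\le1$. We take the marginal of $X$ to be finitely supported. This avoids questions of measurability and strengthens the lower bounds. A *kernel* is any function $K:\mathcal X\times\mathcal X\to\Re$. Given an iid sample $(X_1,Y_1),\dots,(X_n,Y_n)$, the estimator is

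$$g_n(x)=\frac{\sum_{i=1}^nY_iK(x,X_i)}{\sum_{i=1}^nK(x,X_i)},\tag{1.1}$$

with $g_n(x)=0$ when the denominator vanishes. The estimator of [22] has $K(x,y)=\sum_{k\le s_n}\phi_k(x)\phi_k(y)$. We do not require $K$ to be positive, symmetric, bounded or local, and it may be designed with knowledge of $\mathcal G$, $n$ and $\epsilon$.

We say that $K$ *learns $\mathcal G$ to accuracy $\epsilon$ from $n$ examples* if, for every admissible distribution,

$$P\big(|g_n(X)-g(X)|>\epsilon\big)\le 1/10,\tag{1.2}$$

where $X$ is a fresh input. Up to constants in $\epsilon$ and the confidence level, (1.2) follows from the PAC criteria under sup norm, $\mathcal L^1$ or $\mathcal L^2$ cost. Define

$$\Delta(x,y)=\sup_{g\in\mathcal G}|g(x)-g(y)|.$$

A set is *$r$-separated* if $\Delta>r$ for each pair of its distinct points. Let $N(r)$ be the supremum of the sizes of such sets.

A regressogram learns $\mathcal G$ from $O(N(\epsilon/4)/\epsilon^2)$ examples, using only that each $g$ is Lipschitz for $\Delta$. Our main result is that, for every class with $N(C\epsilon)\ge2$, *every* kernel needs

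$$n\ \ge\ \frac{c}{\epsilon^2}\max\left\{\frac{N(C\epsilon\ln^2n)}{\ln n},\ N(C\epsilon)^{1/3}\right\},$$

with absolute constants $c$ and $C$. For many classes the logarithms can be removed. For example:

- Thresholds on an interval cannot be learned by any kernel.
- The $d$ coordinate functions on $[0,1]^d$ need order $\epsilon^{-d-2}$ examples for fixed $d$, as many as the whole Lipschitz class.

Distribution-free consistency of kernel estimators goes back to [6, 23], and upper bounds for Lipschitz regressions can be found in [12, 17]. The earlier lower bounds known to us concern particular kernels or classes. Fan [8] showed that the usual Nadaraya-Watson estimator has minimax efficiency zero for twice differentiable regressions. Bengio, Delalleau and Le Roux [4] studied local kernels on highly varying targets. Lower bounds for linear embeddings [3, 15] and nonadaptive statistical queries [5] allow general features, but they apply to classes of large dimension or margin complexity. The obstruction found here is present even for linear functions.

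Its source is a conflict between two kinds of marginals. To average the noise under a diffuse marginal, the kernel must give weight to other points. A marginal with one heavy atom then turns this weight into bias. An entropy maximization shows that no choice of weights avoids both effects.

Section 2 contains the lemmas and Section 3 the main result. In Section 4 the orthonormal system is allowed to depend on the inputs. Section 5 gives the resulting sample size for Euclidean classes.

## 2 Preliminaries

Let $0<\kappa<1$. A finite set $S\subseteq\mathcal X$ is *$(\kappa,\gamma)$-exposed* if, for every $a\in S$ and every probability $\nu$ on $S\setminus\{a\}$, some $g\in\mathcal G$ satisfies

$$\nu\{x:|g(x)-g(a)|>\gamma\}>\kappa .$$

Such a set is $\gamma$-separated, and its subsets are exposed. The first lemma is a partial converse.

**Lemma 1.** *Let $L\ge\max(1,\ln|S|)$ be an integer and let $\kappa=1/(64L)$. If $S$ is $2L\gamma$-separated, then it is a union of $L$ sets that are $(\kappa,\gamma)$-exposed.*

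**Proof:** Put $A_0=S$. Let $A_{i+1}$ consist of those $a\in A_i$ for which some probability $\nu^i_a$ on $A_i\setminus\{a\}$ satisfies $\nu_a^i\{|g-g(a)|>\gamma\}\le\kappa$ for all $g\in\mathcal G$. Each $A_i\setminus A_{i+1}$ is exposed, so it suffices to show that $A_L$ is empty.

For $a\in A_i$ define a probability $P^i_a$ on $S$ recursively, by $P_a^0=\delta_a$ and $P_a^{i+1}=\sum_x\nu_a^i(x)P_x^i$. By induction,

$$P_a^i\{|g-g(a)|>i\gamma\}\le i\kappa\qquad\text{for all }g\in\mathcal G.$$

Let $i<L$, let $x\ne x'$ lie in $A_i$, and choose $g$ with $|g(x)-g(x')|>2L\gamma$. The event $\{|g-g(x)|\le i\gamma\}$ has probability at least $1-L\kappa$ under $P_x^i$ and at most $L\kappa$ under $P^i_{x'}$. Applying Cauchy-Schwarz on this event and on its complement gives

$$\sum_y\sqrt{P_x^i(y)P_{x'}^i(y)}\le2\sqrt{L\kappa}=1/4 .$$

Fix $a\in A_{i+1}$. Every atom of $\nu_a^i$ has mass at most $\kappa$, because $S$ is $\gamma$-separated. Hence $u(y)=\sum_x\nu_a^i(x)\sqrt{P_x^i(y)}$ satisfies $\sum_yu(y)^2\le\kappa+1/4<1/e$.

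Draw $x$ from $\nu_a^i$ and then $y$ from $P_x^i$, and let $H$ denote entropy. Jensen's inequality and Cauchy-Schwarz give the cutoff rate bound (cf. [11])

$$H(P_a^{i+1})-EH(P_x^i)=E\ln\frac{P_x^i(y)}{P_a^{i+1}(y)}\ge-2\ln\sum_yu(y)\sqrt{P_a^{i+1}(y)}\ge-\ln\sum_yu(y)^2>1 .$$

A point $a\in A_L$ would therefore have $H(P_a^L)>L\ge\ln|S|$, which is impossible. □

For the rest of this section we assume the following conditions.

**I.** $K$ learns $\mathcal G$ to accuracy $\epsilon\le10^{-5}$ from $n$ examples.

**II.** $S$ is finite, nonempty and $\gamma$-separated, and $\eta:=4000\epsilon/\gamma\le1/128$.

**III.** $K(x,x)=1$ for $x\in S$.

Write $w(x,y)=|K(x,y)|$ and $M=(52\epsilon)^2n$. Positive weights $u$ on a set $A\subseteq S$ are *isolated* if

$$\sum_{y\in A\setminus\{x\}}w(x,y)u(y)\le u(x)/16\qquad\text{for all }x\in A .$$

The set $A$ is isolated if the weights $u\equiv1$ are. Both properties pass to subsets. The next lemma expresses the effect of noise.

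**Lemma 2.** *Every isolated set has fewer than $M$ points. In particular, $M>1$.*

**Proof:** Otherwise there is an isolated set $A$ with $\lceil M\rceil\le n$ points. Put $m=n/|A|$, so that $1\le m\le(52\epsilon)^{-2}$. Take the uniform marginal on $A$, any $g\in\mathcal G$, and independent random signs as noise.

Fix a test point $x\in A$, and let $n_x$ count its occurrences in the sample. A binomial variable with mean $m$ is at least $\lfloor m\rfloor>m/2$ with probability at least $1/2$. By Markov's inequality, each of the events

$$n_x>8m,\qquad\sum_{i:X_i\ne x}w(x,X_i)\ge m/2$$

has probability at most $1/8$. Thus, with probability at least $1/4$, we have $n_x>m/2$ and the denominator of (1.1) lies in $(0,9m]$.

Condition on such inputs and on the noise at the sample points other than $x$. The event $|g_n(x)-g(x)|\le\epsilon$ confines a sum of $n_x$ random signs to an interval of length $18\epsilon m$. This interval contains at most $\lfloor9\epsilon m\rfloor+1$ possible values, each of probability at most $\min(1/2,n_x^{-1/2})$.

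If $9\epsilon m<1$, the conditional probability is therefore at most $1/2$. Otherwise it is at most $18\epsilon m\sqrt{2/m}\le26\epsilon\sqrt m\le1/2$. So the estimator fails with probability at least $1/8$, contrary to **I**. The last assertion holds because single points are isolated. □

The following lemma expresses the effect of a heavy atom.

**Lemma 3.** *Let $a\in S$ and $g\in\mathcal G$. Let $\nu$ be an isolated probability on $A\subseteq S$ such that $\nu(x)\ge1/M$ and $|g(x)-g(a)|>\gamma$ for all $x\in A$. Then $w(x,a)\le\eta\,\nu(x)$ for some $x\in A$. In particular, $w(x,y)\le\eta$ for all distinct $x,y\in S$.*

**Proof:** The argument uses $w\le1$ on $A\times A$. This is trivial when $|A|=1$. That case gives the last assertion, which then supplies $w\le1$ in general.

Consider the target $g$ without noise, under the marginals $p\delta_a+(1-p)\nu$ for $p\in\{0,\frac14,\frac34\}$. Let $e_p(x)=P(|g_n(x)-g(x)|>\epsilon)$. By **I**,

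$$\sum_{x\in A}\nu(x)\sum_pe_p(x)\le\frac1{10}\Big(1+\frac43+4\Big)<\frac23 .$$

Fix $x\in A$ with $e_p(x)<2/3$ for all three $p$. Put $m=n\nu(x)$, so that $n\ge m\ge(52\epsilon)^{-2}$. Let $n_a$ count the occurrences of $a$, and put

$$D=\sum_{i:X_i\in A}K(x,X_i),\qquad Z=\sum_{i:X_i\in A}K(x,X_i)\big(g(X_i)-g(x)\big).$$

Whenever the denominator is nonzero,

$$g_n(x)-g(x)=\frac{n_aK(x,a)\big(g(a)-g(x)\big)+Z}{n_aK(x,a)+D}.\tag{2.1}$$

We have $ED=(1-p)mb_0$ and $EZ=(1-p)mb_1$, where $b_0,b_1$ do not depend on $p$ and $|b_0-1|\le1/16$. Both variances are at most $2m$. By Chebyshev's inequality at three standard deviations, with probability at least $2/3$,

$$|D-ED|\le221\epsilon m,\qquad|Z-EZ|\le221\epsilon m,\qquad|n_a-pn|\le78\epsilon n.\tag{2.2}$$

For each $p$ we may thus fix a sample that satisfies both (2.2) and $|g_n(x)-g(x)|\le\epsilon$.

For $p=0$ we have $n_a=0$ and $0<D\le2m$. So (2.1) gives $|Z|\le2\epsilon m$, and hence $|b_1|\le223\epsilon$. It follows that $|Z|\le444\epsilon m$ in the other two samples.

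In those two samples, the denominator vanishes only if

$$-\frac{K(x,a)}{\nu(x)}=\frac{D/m}{n_a/n}.$$

By (2.2), the right side exceeds $2$ for $p=1/4$ and is less than $1$ for $p=3/4$. Hence (2.1) applies to at least one of them. For that sample $0<D\le m$ and $n_a\ge0.24n$, and

$$n_aw(x,a)\gamma-444\epsilon m\le\epsilon\big(n_aw(x,a)+m\big).$$

Since $\gamma\ge2\epsilon$, we obtain $w(x,a)\le890\epsilon m/(\gamma n_a)\le\eta\,\nu(x)$. □

We now remove the small entries. Put $\tau=1/(64M)$. Let $v(x,y)=w(x,y)$ if $w(x,y)\ge\tau$, and $v(x,y)=0$ otherwise. Then $0\le v\le1$ and $v(x,x)=1$ on $S$. For a finite measure $\nu$ on $S$, write

$$v\nu(x)=\sum_yv(x,y)\nu(y)\ \ge\ \nu(x).$$

**Lemma 4.** *(i) If $\sum_{y\in S}v(x,y)\le R$ for at least half of the points $x\in S$, then $|S|<256RM$.*

*(ii) Let $a\in S$, $g\in\mathcal G$ and $\lambda>0$. Every finite measure $\nu$ on $S$ satisfies*

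$$\nu\big\{x:\ |g(x)-g(a)|>\gamma,\ \ v(x,a)\ge\lambda\,v\nu(x)\big\}\le128\eta/\lambda .$$

**Proof:** Both parts use random selection followed by deletion [2].

For part (i), select each of the indicated points independently with probability $1/(64R)$. Retain a selected $x$ if the sum of $v(x,y)$ over the other selected points is at most $1/32$. By Markov's inequality, this has conditional probability at least $1/2$. So some outcome retains at least $|S|/(256R)$ points.

If this number were at least $M$, we could take $\lceil M\rceil\le2M$ of these points. The removed entries add at most $2M\tau=1/32$ to each row sum, so the resulting set would be isolated. This contradicts Lemma 2.

For part (ii), let $F$ be the set in question, with points of zero mass omitted. On $F$ put $u(x)=v(x,a)$, so that $\tau\le u(x)\le\eta$. Select each $x\in F$ independently with probability $\lambda\nu(x)/(64u(x))$, which is at most $1/64$.

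Given that $x$ is selected, the sum of $v(x,y)u(y)$ over the other selected points has mean at most $\lambda\,v\nu(x)/64\le u(x)/64$. Retain $x$ if this sum is at most $u(x)/32$. The total retained weight $u$ has mean at least $\lambda\nu(F)/128$.

Suppose that this exceeds $\eta$. Since $u\le\eta$, some outcome contains a retained subset $A$ of total weight $U\in(\eta,2\eta]$. The removed entries add at most $2\eta\tau\le u(x)/32$ to the sum at $x$, so $u$ is isolated on $A$. Also $u(x)/U\ge\tau/(2\eta)\ge1/M$. Lemma 3, applied to the probability $u/U$, gives $x\in A$ with

$$u(x)=w(x,a)\le\eta\,u(x)/U<u(x),$$

a contradiction. □

## 3 Main Result

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds for every class $\mathcal G$ and every $0<\epsilon\le1$.*

*A regressogram learns $\mathcal G$ to accuracy $\epsilon$ from any $n\ge80N(\epsilon/4)/\epsilon^2$ examples.*

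*Conversely, suppose that $N(C\epsilon)\ge2$ and that some kernel learns $\mathcal G$ to accuracy $\epsilon$ from $n$ examples. Then:*

*(i) $n\ge c\,|S|/\epsilon^2$ for every $(\kappa,\gamma)$-exposed set $S$ with $\kappa\gamma\ge C\epsilon$;*

*(ii) $n\ge c\,N(C\epsilon)^{1/3}/\epsilon^2$;*

*(iii) $n\ge c\,N(C\epsilon\ln^2n)/(\epsilon^2\ln n)$.*

*In particular, $\mathcal G$ can be learned to every accuracy by estimators of the form (1.1) if and only if it is totally bounded in sup norm.*

**Proof:** The upper bound is the usual argument for partitions [12]. A maximal $\epsilon/4$-separated set yields a partition into at most $N(\epsilon/4)$ cells of $\Delta$-diameter at most $\epsilon/2$. Let $K(x,y)$ be the indicator that $x$ and $y$ share a cell.

If the cell of $x$ contains $k\ge0$ sample points, the conditional probability of failure is at most $8/(\epsilon^2(k+1))$, by Chebyshev's inequality. For a cell of mass $q>0$ we have $E(k+1)^{-1}\le1/((n+1)q)$. The total probability of failure is thus at most $8N(\epsilon/4)/(\epsilon^2n)\le1/10$.

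We turn to the lower bounds. The assumption $N(C\epsilon)\ge2$ implies $\epsilon<2/C$, so **I** holds when $C$ is large. If $K(x,x)=0$, the marginal $\delta_x$ shows that $|g(x)|\le\epsilon$ for all $g\in\mathcal G$. A $2\epsilon$-separated set $S$ has at most one such point. When $|S|\ge2$ we discard it, losing at most half of $S$. Dividing each remaining row $K(x,\cdot)$ by $K(x,x)$ does not change the estimator. We may therefore assume **III**.

*Part (i).* The case $|S|=1$ follows from part (ii), proved independently below. For large $C$, condition **II** holds and $\beta:=128\eta/\kappa<e^{-2}$. We first claim that, for all $a\in S$, $t>0$ and finite measures $\nu$ on $S$,

$$\nu\{x\ne a:\ v\nu(x)\le t\,v(x,a)\}\le\beta t.\tag{3.1}$$

Indeed, if this set has positive mass, then by exposure some $g$ satisfies $|g(x)-g(a)|>\gamma$ on more than a fraction $\kappa$ of that mass. Now apply Lemma 4(ii) with $\lambda=1/t$.

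For a probability $\mu$ on $S$ define

$$\Phi(\mu)=\sum_{x:\mu(x)>0}\mu(x)\ln\frac{v\mu(x)}{\mu(x)} .$$

Since $\mu(x)\le v\mu(x)\le1$, this function is nonnegative and continuous. Let $\mu$ maximize it. We show that $\Phi(\mu)\le1$. Suppose otherwise.

Draw $x$ from $\mu$, and then draw $a$ with probability $v(x,a)\mu(a)/v\mu(x)$. Put $\ell(x)=\ln(v\mu(x)/\mu(x))$, so that $P(a=x\,|\,x)=e^{-\ell(x)}$. Then

$$s:=P(a\ne x)=E_\mu(1-e^{-\ell})>0.$$

Let $Q$ be the law of $(x,a)$ given $a\ne x$. Under $Q$, let $q$ be the marginal of $a$, and let $\mu_a$ be the conditional law of $x$ given $a$. On the support of $Q$,

$$\mu_a(x)=\frac{\mu(x)\,v(x,a)\,\mu(a)}{s\;v\mu(x)\;q(a)},$$

and therefore

$$\ln\frac{v\mu_a(x)}{\mu_a(x)}=\ln\frac{v\mu_a(x)}{v(x,a)}+\ell(x)+\ln\frac{q(a)}{\mu(a)}+\ln s.\tag{3.2}$$

We take expectations of (3.2) under $Q$.

- The left side has mean $\sum_aq(a)\Phi(\mu_a)\le\Phi(\mu)$.
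- By (3.1) with $\nu=\mu_a$, the ratio $v\mu_a(x)/v(x,a)$ stochastically dominates a uniform variable on $[0,1/\beta]$. So the first term on the right has mean at least $\ln(1/\beta)-1$.
- Since $\ell e^{-\ell}\le1-e^{-\ell}$, the second term has mean $E_\mu[\ell(1-e^{-\ell})]/s\ge\Phi(\mu)/s-1$.
- The mean of the third term is a relative entropy, hence nonnegative.

Together these give

$$0\ \ge\ \ln\frac1\beta-2+\Phi(\mu)\Big(\frac1s-1\Big)+\ln s\ \ge\ \ln\frac1\beta-2\ >\ 0,$$

where we used $\Phi(\mu)>1$ and $1/s-1\ge\ln(1/s)$. This contradiction proves that $\Phi\le1$ everywhere.

For the uniform probability, the bound says that the nonnegative numbers $\ln\sum_yv(x,y)$ have average at most $1$. So at least half of the row sums are at most $e^2$. Lemma 4(i) gives $|S|<256e^2M$, which proves (i).

*Part (ii).* Let $S$ be a finite $C\epsilon$-separated set, and put $\gamma=C\epsilon/2$. Then $\eta=8000/C$ is as small as we wish. We pass to the common neighborhood of two points, as in dependent random choice [10].

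For nonempty $A\subseteq S$ let $r_A(x)=\sum_{y\in A}v(x,y)$. Let $\sigma(A)$ be the least number such that $r_A\le\sigma(A)$ on at least half of $A$. Then also $r_A\ge\sigma(A)$ on at least half of $A$. Choose $A$ to maximize $\sigma(A)/|A|^{2/3}$, and suppose that the maximum exceeds $4$. For $j\ge0$ put

$$t_j=\frac{2^{j-1}\sigma(A)}{|A|},\qquad h_j=\frac{2^{-j}|A|}{4(j+1)^2}.$$

If $r_A(x)\ge\sigma(A)$, then for some $j$ at least $h_j$ points $a\in A$ satisfy $v(x,a)\ge t_j$. Otherwise we would have

$$r_A(x)\le|A|t_0+\sum_jh_jt_{j+1}<\sigma(A).$$

Since $\sum_j1/(4(j+1)^2)<1/2$, a single $j$ serves at least $|A|/(4(j+1)^2)$ points $x\in A$.

For this $j$ we have $t_j\le1$, so $8^j<|A|/8$ and $h_j\ge|A|/(4\cdot8^j)>2$. Each served point thus has at least $h_j^2/2$ ordered pairs $a\ne a'$ with $v(x,a),v(x,a')\ge t_j$. By averaging, there are distinct $a,a'$ for which

$$B=\{x\in A:\ v(x,a)\ge t_j,\ v(x,a')\ge t_j\}$$

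satisfies

$$|B|\ge\frac{4^{-j}|A|}{128(j+1)^6}\ge c_18^{-j}|A|,$$

with an absolute constant $c_1>0$.

Choose $g$ with $|g(a)-g(a')|>2\gamma$. Every value $g(x)$ differs from $g(a)$ or from $g(a')$ by more than $\gamma$. Apply Lemma 4(ii) to $a$ and to $a'$, with counting measure on $B$ and $\lambda=t_j/\sigma(B)$. The two resulting sets cover all $x\in B$ with $r_B(x)\le\sigma(B)$, so $|B|/2\le256\eta\,\sigma(B)/t_j$. Hence

$$\frac{\sigma(B)}{|B|^{2/3}}\ge\frac{t_j|B|^{1/3}}{512\eta}\ge\frac{c_1^{1/3}}{1024\eta}\cdot\frac{\sigma(A)}{|A|^{2/3}}.$$

For large $C$ this contradicts the choice of $A$. Thus $\sigma(S)\le4|S|^{2/3}$, and Lemma 4(i) gives $|S|^{1/3}<1024M$. This proves (ii).

*Part (iii).* Let $C_0$ be a value of $C$ for which (i) and (ii) hold, and take $C\ge2048C_0$ sufficiently large. Since $\epsilon<2/C$, part (ii) gives $n\ge3$ and $N(C\epsilon)\le n^3$. Put

$$r=C\epsilon\ln^2n,\qquad L=\lceil3\ln n\rceil\le4\ln n,\qquad\kappa=\frac1{64L},\qquad\gamma=\frac r{2L}.$$

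By Lemma 1, there is a $(\kappa,\gamma)$-exposed set with at least $N(r)/L$ points. As $\kappa\gamma=r/(128L^2)\ge C_0\epsilon$, part (i) applies and gives (iii), after decreasing $c$.

Finally, the upper bound and (ii) show that learnability to every accuracy is equivalent to $N(r)<\infty$ for all $r>0$. This is equivalent to total boundedness of $\mathcal G$. Indeed, rounding the values on a finite net of $\mathcal X$ gives a finite net of $\mathcal G$, and the same argument works with the roles exchanged. □

*Example 3.1:* For a class of $\{0,1\}$-valued functions and $r<1$, the number $N(r)$ counts the types of points that the class distinguishes. So no infinite concept class is learnable by (1.1), whatever its VC dimension. For thresholds on $N\ge2$ ordered points, the whole domain is $(\frac13,\frac12)$-exposed. For small $\epsilon$, the optimal sample size is therefore $\Theta(N/\epsilon^2)$.

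*Example 3.2:* Let $\mathcal G$ be any class on $[0,1]^d$ that contains the coordinate functions and consists of functions that are $1$-Lipschitz for the maximum norm. A grid of spacing $2\gamma$ is $(\frac1{2d},\gamma)$-exposed. Taking $\gamma=2dC\epsilon$ shows that the optimal sample size is $\Theta(\epsilon^{-d-2})$, with constants depending only on $d$. Trigonometric systems, Daubechies wavelets and higher order kernels cannot improve this order, even if all the regressions are analytic.

*Example 3.3:* Let $\mathcal G$ consist of the $d$ coordinate functions on $\{-1,1\}^d$, which least squares identifies from $O(\ln(2d))$ examples in the sense of (1.2). A code of relative distance $2\kappa$ is $(\kappa,1)$-exposed, by averaging over coordinates. For small $\epsilon$, part (i) and the Gilbert-Varshamov bound give

$$n\ge c\,\epsilon^{-2}\,2^{(1-h(2C\epsilon))d},$$

where $h$ is binary entropy. A regressogram needs $O(2^d/\epsilon^2)$ examples. The lower bound also applies to a single softmax or linear attention head [16] whose values are the labels and whose queries and keys are arbitrary fixed functions of the individual inputs.

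## 4 Variations

*Remark 4.1:* If $\mathcal G$ contains the constant $1$, changing the denominator does not help. Suppose that

$$\hat g(x)=b(x,X_1,\dots,X_n)\sum_iY_iK(x,X_i)$$

has accuracy $\epsilon\le1/2$ with failure probability at most $1/20$, for some function $b$. The noiseless target $1$ shows that $|b\sum_iK(X,X_i)-1|\le\epsilon$ with probability at least $19/20$. Hence (1.1) satisfies (1.2) with accuracy $4\epsilon$, and Theorem 5 applies. This covers truncated denominators, ridge terms and separate density estimates.

*Remark 4.2:* It matters that the kernel is fixed. By Example 3.1, no kernel learns the indicators of single points of an infinite set. But if points are assigned independently at random to $\Theta(1/\epsilon)$ cells, the regressogram learns this class from $O(\epsilon^{-3})$ examples, with the probability in (1.2) taken over the partition as well.

We now let the orthonormal system depend on the inputs $X_1,\dots,X_n,x$, but not on the labels. The estimator is then a *linear smoother*, that is, it has the form $\sum_iW_i(x,X_1,\dots,X_n)Y_i$. Define

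$$R_n=\inf_W\ \sup\ E\big(g_n(X)-g(X)\big)^2,$$

where the infimum is over all linear smoothers and the supremum is over admissible distributions.

Let $d_s(\mu)$ be the Kolmogorov width of $\mathcal G$ in $\mathcal L^2(\mu)$. It is the least value of $\sup_g\operatorname{dist}(g,\mathcal V)$ over subspaces $\mathcal V$ of dimension at most $s$. With $\mu$ ranging over finitely supported probabilities, put

$$\omega_n=\sup_\mu\ \min_{s\ge0}\Big(d_s(\mu)^2+\frac sn\Big).$$

**Theorem 6.** *For every class, $\omega_n/4\le R_n\le4\omega_n+4/n$. The upper bound is attained by a Nadaraya-Watson estimator based on a system that is orthonormal for the empirical measure of $X_1,\dots,X_n,x$.*

Comparisons of linear and truncated series estimators in the Gaussian sequence model appear in [7, 14]. To treat an arbitrary unknown marginal, we include the test point in the design, as in [9], and use the convexity bound of [21].

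**Proof:** Put $X_0=x$, and let $\nu$ be the empirical measure of $X_0,\dots,X_n$. As a function of $\nu$ alone, choose a minimizing $s$ and a subspace attaining $d_s(\nu)$. Adjoin the constants, take an orthonormal basis $\{\phi_k\}$, and put $K(x,y)=\sum_k\phi_k(x)\phi_k(y)$.

The matrix $\Pi_{ij}=K(X_i,X_j)/(n+1)$ is an orthogonal projection of rank at most $s+1$, and its rows sum to $1$. If $\Pi_{00}>1/2$, use the empty system instead, so that $g_n(x)=0$. Otherwise (1.1) gives

$$g_n(x)-g(x)=\frac{(\Pi g-g)_0+\sum_{i\ge1}\Pi_{0i}\xi_i}{1-\Pi_{00}} .$$

Since $\sum_i\Pi_{0i}^2=\Pi_{00}$, the mean squared error given the inputs is in both cases at most $4(\Pi g-g)_0^2+4\Pi_{00}$. By exchangeability, the mean of this quantity given $\nu$ is at most $4d_s(\nu)^2+4(s+1)/(n+1)$. This proves the upper bound.

For the lower bound, fix $\mu$ and use random signs as noise. Take a finitely supported prior on $\mathcal G$, and let $\Gamma=E(g\otimes g)$ on $\mathcal L^2(\mu)$, with eigenvalues $\lambda_k$. The average risk of a linear smoother depends only on second moments. It is therefore unchanged if $g$ is centered Gaussian with covariance $\Gamma$ and the noise is standard Gaussian.

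Let $e_y\in\mathcal L^2(\mu)$ represent evaluation at $y$, and put $J=\sum_ie_{X_i}\otimes e_{X_i}$. Then $EJ=nI$. The Gaussian Bayes risk and operator convexity of the inverse give

$$R_n\ge E\operatorname{tr}\big[\Gamma(I+\Gamma^{1/2}J\Gamma^{1/2})^{-1}\big]\ge\sum_k\frac{\lambda_k}{1+n\lambda_k}\ge\frac12\sum_k\min\Big(\lambda_k,\frac1n\Big).\tag{4.1}$$

The last sum is the minimum of $\operatorname{tr}[\Gamma(I-T)]+\operatorname{tr}T/n$ over $0\preceq T\preceq I$. By the minimax theorem, its supremum over priors equals

$$\min_{0\preceq T\preceq I}\Big\{\sup_{g\in\mathcal G}\langle g,(I-T)g\rangle+\frac{\operatorname{tr}T}n\Big\}.$$

Let $T'$ project onto the eigenvectors of $T$ with eigenvalue at least $1/2$. Then $I-T'\preceq2(I-T)$ and $\operatorname{rank}T'\le2\operatorname{tr}T$. So the displayed minimum is at least $\frac12\min_s(d_s(\mu)^2+s/n)$. Taking the supremum over $\mu$ completes the proof. □

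*Remark 4.3:* We have $\omega_n\to0$ exactly when the $\mathcal L^2(\mu)$ covering numbers of $\mathcal G$ are bounded uniformly in $\mu$ at every scale. In one direction, take the span of a cover. In the other, cover a ball in the approximating subspace. This uniform boundedness is equivalent to finiteness of the fat-shattering dimension at every scale [1, 19]. Thus the estimator of Theorem 6 learns all such classes, with no smoothness assumption.

## 5 Euclidean Classes

The class $\mathcal G$ is *Euclidean* [20], with envelope $1$ and parameters $(C_{\mathcal G},V)$, if it has an $\mathcal L^1(\mu)$ cover of radius $t$ and size at most $C_{\mathcal G}t^{-V}$ for every finitely supported probability $\mu$ and every $0<t\le1$.

**Theorem 7.** *For a Euclidean class, the estimator of Theorem 6 has mean squared error at most $(12+4C_{\mathcal G})n^{-1/(V+1)}$. For every integer $V\ge1$ there is a Euclidean class with exponent $V$ such that $R_n\ge c_Vn^{-1/(V+1)}$ for all large $n$, with $c_V>0$.*

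**Proof:** Clip the members of a cover of radius $t$ to $[-1,1]$. Their span approximates $\mathcal G$ with squared $\mathcal L^2$ error at most $2t$. So $\omega_n\le2t+C_{\mathcal G}t^{-V}/n$. Taking $t=n^{-1/(V+1)}$ gives the upper bound.

For the lower bound, let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_q^V$ over all primes $q$. Let $\mathcal G$ consist of the indicators of the zero sets of affine functions on one of these spaces.

The trace of a hyperplane on a finite set is determined by at most $V$ points that span the trace affinely. Hence $\mathcal G$ has $O(m^V)$ traces on any $m$ points. By Haussler's packing lemma [13], in the form of [18, Lemma 5.14], this implies $\mathcal L^1$ packing numbers $O(t^{-V})$, uniformly in $\mu$. (For $V=1$ the packing bound is immediate.) So $\mathcal G$ is Euclidean with exponent $V$.

Choose a prime $q$ with $q^{V+1}\le n\le(2q)^{V+1}$. Let $\mu$ be uniform on $\mathbb F_q^V$, and choose the affine function uniformly. Its values at distinct points are pairwise independent, so

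$$E\,g(x)g(y)=q^{-2}+(q^{-1}-q^{-2})\mathbf 1\{x=y\}.$$

All $q^V$ eigenvalues of $\Gamma$ are therefore at least $1/(2q^{V+1})\ge1/(2n)$. By (4.1),

$$R_n\ge\frac{q^V}{4n}\ge2^{-V-2}\,n^{-1/(V+1)}.\qquad\square$$

*Remark 5.1:* For Euclidean classes with fixed parameters and integer $V$, the worst-case sample sizes for mean squared error $\epsilon^2$ compare as follows.

| Method | Sample size |
|---|---|
| Least squares over the class [12] | $O(\epsilon^{-2}\ln(1/\epsilon))$ |
| Nadaraya-Watson, system chosen from the inputs | $\Theta(\epsilon^{-2V-2})$ |
| Nadaraya-Watson, any fixed system or kernel | infinite |

## 6 Conclusions

With a fixed kernel and an arbitrary marginal, the Nadaraya-Watson estimator can use only the metric that a class induces on its domain. Smoothness of the regressions, in the form of total boundedness in sup norm, is necessary and sufficient for learning. The regressogram is optimal up to logarithmic factors in size and accuracy. Combinatorial parameters become relevant when the orthonormal system is adapted to the inputs, and Kolmogorov widths then determine the sample size.

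Several questions remain. We do not know whether the logarithms in Theorem 5(iii) can be removed for every class, that is, whether part (ii) holds with exponent $1$. The lower bounds do not cover random kernels, kernels selected by cross-validation, or marginals with densities bounded away from zero. Finally, Theorem 6 gives no bound on the cost of computing the adapted system.

## References

1. N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44:615–631, 1997.
2. N. Alon and J. H. Spencer. *The Probabilistic Method.* Wiley, fourth edition, 2016.
3. S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3:441–461, 2002.
4. Y. Bengio, O. Delalleau, and N. Le Roux. The curse of highly variable functions for local kernel machines. In *Advances in Neural Information Processing Systems 18*, 2005.
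5. A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *Advances in Neural Information Processing Systems 32*, 2019.
6. L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, 8:231–239, 1980.
7. D. L. Donoho, R. C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 18:1416–1437, 1990.
8. J. Fan. Design-adaptive nonparametric regression. *Journal of the American Statistical Association*, 87:998–1004, 1992.
9. J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64:76–102, 2002.
10. J. Fox and B. Sudakov. Dependent random choice. *Random Structures and Algorithms*, 38:68–99, 2011.
11. R. G. Gallager. *Information Theory and Reliable Communication.* Wiley, 1968.
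12. L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
13. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.
14. A. Javanmard and L. Zhang. The minimax risk of truncated series estimators for symmetric convex polytopes. arXiv:1201.2462, 2012.
15. P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Proc. of the Conference on Learning Theory*, 2020.
16. A. Katharopoulos, A. Vyas, N. Pappas, and F. Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. In *Proc. of the International Conference on Machine Learning*, 2020.
17. S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory*, 41:1028–1039, 1995.
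18. J. Matoušek. *Geometric Discrepancy.* Springer, 1999.
19. S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.
20. D. Nolan and D. Pollard. U-processes: Rates of convergence. *Annals of Statistics*, 15:780–799, 1987.
21. M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. In *Advances in Neural Information Processing Systems 11*, 1999.
22. H. Qiao, N. S. V. Rao, and V. Protopopescu. PAC learning using Nadaraya-Watson estimator based on orthonormal systems. Eighth International Workshop on Algorithmic Learning Theory, report CONF-971067--1, 1997.
23. C. Spiegelman and J. Sacks. Consistent window estimation in nonparametric regression. *Annals of Statistics*, 8:240–246, 1980.
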